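\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hd}{\hat{\mathcal{H}}_{\delta}}
\newcommand{\Hz}{\hat{\mathcal{H}}_{0}}
\newcommand{\uK}{\underline{K}}
\newcommand{\oK}{\overline{K}}
\newcommand{\uk}{\underline{k}}
\newcommand{\ok}{\overline{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assume}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemm}{Lemma}

\title{\bf The Exact Damping Threshold for Global Stability of Hybrid-Inspired Optimization under Persistent Asset Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
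\maketitle

\begin{abstract}
When the assets in a resource allocation problem are replaced online, the optimization algorithm faces a switching objective. For the Hybrid-inspired Heavy Ball Method under average dwell-time switching with rate $\delta$ and chatter bound $N_0$, an Omega-limit set is known to be semiglobally practically asymptotically stable. We determine how much damping makes this property global for smooth convex objectives. Let $\uK$ be the smaller damping gain, and let $\Lambda$ be the gradient Lipschitz constant times the largest Laplacian eigenvalue. A scalar recursion defines constants $\theta_{N_0}$ that rise from $0.573\ldots$ toward $1$. If $\uK>\theta_{N_0}\sqrt\Lambda$, the Omega-limit set is globally practically asymptotically stable. If $\uK<\theta_{N_0}\sqrt\Lambda$, then on every connected graph with at least three nodes there are objectives that produce unbounded solutions for every $\delta>0$. For arbitrary gains, we prove the stability estimate on a ball of radius proportional to $1/\delta$, and show that this order is optimal. The objectives need not be separable or have unique minimizers.
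\end{abstract}

\section{Introduction}
A network that allocates a resource in real time seldom keeps the same members for long. In a relay of drones, for instance, each replacement of a vehicle changes the cost that the network is minimizing. The optimizer then becomes a switched system whose modes have different equilibria. A designer needs to know which set its trajectories approach, and from which initial conditions.

Baradaran, Le and Teel \cite{BLT} answered the first question for a Laplacian version of the Hybrid-inspired Heavy Ball Method (HiHBM) of \cite{LT}. Building on \cite{BT}, they showed that the $\Omega$-limit set of an ideal hybrid system is semiglobally practically asymptotically stable under slow switching \cite[Thm.~2]{BLT}. In that theorem, the admissible switching rate depends in an unspecified way on the size of the initial condition. More recently, \cite{ASCDP} described the $\Omega$-limit set for affine modes under a dwell time, proving semiglobal practical stability of this set and input-to-state stability of a larger one. Global ultimate bounds for systems with multiple equilibria are given in \cite{AB,VP}. They rest on exponentially decaying Lyapunov functions, which convexity alone does not supply.

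In this paper, we address the second question. We remove the separability and uniqueness hypotheses of \cite[Thm.~2]{BLT} and prove its estimate for all initial conditions within distance $c_*/\delta$ of the $\Omega$-limit set. We then prove the estimate for \emph{all} initial conditions when $\uK>\theta_{N_0}\sqrt\Lambda$. Both the order $1/\delta$ and the constant $\theta_{N_0}$ are sharp, for every $N_0$. With three or more nodes, the threshold depends on how many switches can occur in one burst. It cannot be lowered by slowing the average switching rate or by raising the larger gain $\oK$.

The two ends of the sequence $\theta_N$ have precedents. Its limit corresponds to the sharp condition of Attouch and Maing\'e \cite{AM} for constant damping and one fixed cocoercive operator. The number $\theta_1^{-2}\approx3.04$ is classical for the scalar oscillator with time-varying stiffness, where the worst case turns the spring off as the mass passes the origin. Neither this number nor that maneuver is new here. We also borrow the idea of assembling Lyapunov functions from first integrals of worst-case planar motions (see \cite{Mar}), and the device of rotating a vector by many projections (see \cite{KP}). Our main step reduces the problem, in any dimension and with variable damping, to a planar problem for the speed and the square root of the optimality gap.

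\section{Notations}
We write $|x|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the distance to a set $\mathcal A$, and $\Ball$ for the closed unit ball. The vector of ones is $\one$, the coordinate vectors are $e_i$, and $u_+=\max\{u,0\}$. In proofs, $B$ and $\eta$ are positive constants that may change from line to line. Like the constants in $O(\cdot)$, they do not depend on $\delta$ or on the solution.

\section{Hybrid Systems}
Solutions and the hybrid basic conditions are as in \cite{GST}. The reachable set $R(\mathcal K)$ consists of all values taken by solutions that start in $\mathcal K$. The set $\Omega(\mathcal K)$ consists of all limits of sequences $\xi_i(t_i,j_i)$, where the $\xi_i$ are such solutions and $t_i+j_i\to\infty$.

\section{Preliminaries}
This section recalls the stability notions, the switching model and the algorithm.

\subsection{Stability concepts}
For a hybrid system with a parameter $\delta$ and a compact set $\mathcal A$, consider the estimate
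\begin{equation}\label{eq:KL}
|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\varepsilon\qquad\forall (t,j)\in\operatorname{dom}\xi .
\end{equation}
We call $\mathcal A$ \emph{globally practically asymptotically stable} (GPAS) if there is $\beta\in\mathcal{KL}$ such that, for each $\varepsilon>0$ and all sufficiently small $\delta>0$, every solution satisfies \eqref{eq:KL}. The \emph{semiglobal} property requires this only when $|\xi(0,0)|_{\mathcal A}\le\Delta$, where $\Delta$ is arbitrary but the bound on $\delta$ may depend on it.

We use two facts about systems that satisfy the basic conditions. In them, asymptotic stability does not require solutions to be complete.
\begin{itemize}
\item[(F1)] If $\mathcal K$ is compact, $R(\mathcal K)$ is bounded, and $\Omega(\mathcal K)$ is a nonempty subset of the interior of $\mathcal K$, then $\Omega(\mathcal K)$ is asymptotically stable and its basin contains $\mathcal K$ \cite[Cor.~7.7]{GST}.
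\item[(F2)] A globally asymptotically stable compact set is semiglobally practically asymptotically stable in $\rho$ when the flow map $F$ on the flow set $C$ is replaced by $\overline{\rm co}\,F((\xi+\rho\Ball)\cap C)+\rho\Ball$ \cite[Thm.~7.12, Lemma~7.20]{GST}.
\end{itemize}

\subsection{Average dwell-time switching and the ideal system}
Let $\Sigma$ be a finite set and $N_0$ a positive integer. As in \cite{BLT}, the system $\Hd$ has state $\xi=(z,\sigma,\tau)\in C\times\Sigma\times[0,N_0]$ and dynamics
\begin{align*}
&\dot z\in\overline{\rm co}\,F_\sigma(z+\delta\Ball)+\delta\Ball,\quad\dot\sigma=0,\quad\dot\tau\in[0,\delta],&&\tau\in[0,N_0],\\
&z^+=z,\quad\sigma^+\in\Sigma\setminus\{\sigma\},\quad\tau^+=\tau-1,&&\tau\in[1,N_0].
\end{align*}
At most $N_0+\delta t$ jumps occur in $t$ units of time, which is the average dwell-time condition of \cite{HM}. The \emph{ideal system} $\Hz$ is the case $\delta=0$. Its reachable and $\Omega$-limit sets are denoted by $R_0$ and $\Omega_0$.

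\subsection{The optimization algorithm}
Let $\mathcal L$ be the Laplacian of a connected undirected graph on $n\ge2$ nodes, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$. In mode $\sigma$, the task is to minimize $\phi_\sigma$ over $\mathcal F_d=\{q\in\R^n:\one^Tq=d\}$. HiHBM has state $z=(q,p)\in C=\mathcal F_d\times\mathcal F_0$, gains $0<\uK\le\oK$, and
\[
F_\sigma(z)=\begin{bmatrix}p\\-\kappa_\sigma(z)p-\mathcal L\nabla\phi_\sigma(q)\end{bmatrix},\qquad
\kappa_\sigma(z)=\begin{cases}\oK&\text{if }\ip{\mathcal L\nabla\phi_\sigma(q)}{p}>0,\\ \uK&\text{if }\ip{\mathcal L\nabla\phi_\sigma(q)}{p}<0,\\ [\uK,\oK]&\text{otherwise.}\end{cases}
\]

\section{Online optimization with persistent switches}
\begin{assume}\label{as}
Each $\phi_\sigma:\R^n\to\R$ is convex and differentiable, with compact sublevel sets and an $L$-Lipschitz gradient.
\end{assume}
Under this assumption, $\Hz$ satisfies the basic conditions. In \cite{BLT}, each objective is also separable and has a unique constrained minimizer. Let $\phi_\sigma^*$ and $\mathcal Q_\sigma^*$ be the minimum and the set of minimizers on $\mathcal F_d$, and put
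\[
\Lambda=L\lambda_1,\qquad \mathcal K_0=\bigcup_{\sigma\in\Sigma}\mathcal Q_\sigma^*\times\{0\}\times\{\sigma\}\times[0,N_0],\qquad S=R_0(\mathcal K_0).
\]

We now define the thresholds. For $k\in(0,1]$ and $s\ge0$, let
\[
Z(s)=s^2-ks+1,\quad T(s)=\int_0^s\frac{du}{Z(u)},\quad I(s)=Z(s)e^{-kT(s)},\quad h_\gamma(s)=\frac{\gamma-s+ks^2/2}{I(s)},
\]
and
\begin{equation}\label{eq:Phi}
\Phi_k(\gamma)=\sup_{0\le u\le s}\Big\{s-\frac{ks^2}{2}+I(s)h_\gamma(u)\Big\},\qquad\Phi_k(\infty)=\infty.
\end{equation}
Set
\begin{equation}\label{eq:theta}
\gamma_0(k)=\frac1{2k},\qquad\gamma_{m+1}(k)=\Phi_k(\gamma_m(k)),\qquad\theta_N=\inf\{k\in(0,1]:\gamma_N(k)<\infty\}.
\end{equation}

\begin{prop}\label{prop:theta}
The sequence $\theta_N$ is nondecreasing, $\theta_N<1$ for all $N$, and $\theta_N\to1$. Its first term is the unique root in $(0,1)$ of
\begin{equation}\label{eq:theta1}
k\exp\Big(\frac{k\arccos(-k/2)}{\sqrt{4-k^2}}\Big)=1 .
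\end{equation}
\end{prop}

\begin{thm}\label{thm:main}
Under Assumption \ref{as}, the set $S$ is compact and equals $\Omega_0(\mathcal K)$ for every compact $\mathcal K\supset\mathcal K_0$. Moreover:
\begin{itemize}
\item[(a)] For any gains, there are $c_*>0$ and $\beta\in\mathcal{KL}$ such that, for each $\varepsilon>0$ and all sufficiently small $\delta>0$, every solution of $\Hd$ with $|\xi(0,0)|_S\le c_*/\delta$ satisfies \eqref{eq:KL} with $\mathcal A=S$.
\item[(b)] If $\uK>\theta_{N_0}\sqrt\Lambda$, then $S$ is GPAS for $\Hd$.
\item[(c)] If the ratios $(1+\phi_\sigma-\phi_\sigma^*)/(1+\phi_{\sigma'}-\phi_{\sigma'}^*)$ are bounded on $\mathcal F_d$, then $S$ is GPAS for any gains.
\end{itemize}
\end{thm}
Part (a) already contains \cite[Thm.~2]{BLT}, since $c_*/\delta\to\infty$. The hypothesis in (c) is modeled on the comparability condition of \cite{VP}. The next theorem shows that (a) and (b) are sharp.

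\begin{thm}\label{thm:sharp}
Fix the graph, $L$, $d$, $N_0$ and the gains. Suppose that either
\begin{itemize}
\item[(i)] $n\ge3$ and $\uK<\theta_{N_0}\sqrt\Lambda$, or
\item[(ii)] $n=2$ and $\oK<\theta_1\sqrt\Lambda$.
\end{itemize}
Then there are $c^*>0$ and a finite family of objectives satisfying Assumption \ref{as} such that, for all sufficiently small $\delta>0$, the system $\Hd$ has an unbounded solution with $|\xi(0,0)|_S\le c^*/\delta$. This solution obeys the unperturbed inclusion $\dot z\in F_\sigma(z)$. The objectives have a common unique minimizer on $\mathcal F_d$, and in case (ii) they are separable.
\end{thm}
A solution for one value of $\delta$ is a solution for all larger values, so no dwell time restores boundedness. Case (ii) meets all the hypotheses of \cite{BLT}. Combining the two theorems with Proposition \ref{prop:theta} gives a tuning rule.

\begin{cor}
Let $n\ge3$. The set $S$ is GPAS for every $N_0$ and every finite family satisfying Assumption \ref{as} if and only if $\uK^2\ge L\lambda_1$.
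\end{cor}
The proofs are given in Sections \ref{sec:pf1} and \ref{sec:pf2}.

\section{Numerical values}
Numerical evaluation of \eqref{eq:theta1} and \eqref{eq:theta} gives $\theta_1\approx0.573$ and $\theta_2\approx0.725$. The proofs do not use these values. A relay of drones with unit edge weights is a path graph, for which $\lambda_1<4$. Hence $\uK\ge2\sqrt L$ gives the global property for any number of drones and any $N_0$, while $\uK\ge1.15\sqrt L$ is enough when $N_0=1$. The strongly convex quadratic objectives simulated in \cite{BLT} fall under Theorem \ref{thm:main}(c).

\section{The proof of Theorem \ref{thm:main}}\label{sec:pf1}
From here on, $N=N_0$.

\subsection{Reduction to two scalar variables}\label{sec:red}
Choose $J\in\R^{n\times(n-1)}$ with $JJ^T=\mathcal L$ and $J^TJ=\lambda_1E$, where $E=\operatorname{diag}(\lambda_i/\lambda_1)$. Use $\sqrt\Lambda\,t$ as the new time, and set
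\begin{equation}\label{eq:coord}
q=\tfrac dn\one+Jx,\quad p=\sqrt\Lambda\,Jy,\quad f_\sigma(x)=\frac{\phi_\sigma(q)-\phi_\sigma^*}{\Lambda},\quad\uk=\frac{\uK}{\sqrt\Lambda},\quad\ok=\frac{\oK}{\sqrt\Lambda}.
\end{equation}
We now write $z=(x,y)$ and rename $\delta/\sqrt\Lambda$ as $\delta$. This affects only the constants in the statements to be proved. Each $f_\sigma$ is convex and coercive, has minimum $0$, and has a $1$-Lipschitz gradient $g=\nabla f_\sigma(x)$. The damping is selected by the sign of $g^TEy$.

Every element of $F_\sigma(z+\delta\Ball)$ lies within $O(\delta)$ of the segment obtained by letting the damping at $z$ range over its whole interval. The same is true of the closed convex hull. Along flows we therefore have, for almost every $t$,
\begin{equation}\label{eq:dyn}
\dot x=y+O(\delta),\qquad\dot y=-\kappa y-g+O(\delta),\qquad\kappa=\kappa(t)\in[\uk,\ok].
\end{equation}

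Let $r=\sqrt{2f_\sigma(x)}$ and $v=|y|$. Pick minimizers $x_\sigma^*$ and let $b=\max_\sigma|x_\sigma^*|$. The standard inequalities for smooth convex functions \cite[Thm.~2.1.5]{Nes} give $|g|\le r$ and $\ip{g}{x-x_\sigma^*}\ge f_\sigma(x)+|g|^2/2$. In particular, $r$ is $1$-Lipschitz in $x$. A coercive convex function grows at least linearly, so
\begin{equation}\label{eq:growth}
r\le|x|+b,\qquad|x|\le B(1+r^2).
\end{equation}
Put $w=-\ip gy/(rv)$ if $rv>0$, and $w=0$ otherwise. Then $|w|\le1$ and $|g|\ge|w|r$.

We repeatedly use the fact that two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. It gives $\dot r=0$ almost everywhere on $\{r=0\}$, and likewise for $v$. It also lets us differentiate a piecewise defined function by differentiating an active branch. Thus, almost everywhere,
\begin{align}
\dot r&=-wv+O(\delta),\qquad\dot v=wr-\kappa v+O(\delta),\label{eq:rv}\\
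\tfrac d{dt}\ip xy&\le v^2-\kappa\ip xy-\tfrac12(1+w^2)r^2+br+\mathcal E,\label{eq:xy}\\
\tfrac d{dt}(r^2+v^2)&=-2\kappa v^2+\mathcal E.\label{eq:en}
\end{align}
Here and below, $\mathcal E$ denotes a term that is $O(\delta(1+r^2+v^2))$. By \eqref{eq:growth}, this includes terms that are $O(\delta|x|)$.

\subsection{A family of planar storage functions}
Fix $k\in(0,1]$ and a finite $\gamma\ge1/(2k)$. Since $I'=2(s-k)I/Z$, we have
\begin{equation}\label{eq:hprime}
h_\gamma'=-\frac{P}{ZI},\qquad P(s)=1-s^2+2\gamma(s-k).
\end{equation}
As $P(0)\le0\le P(k)$, the roots of $P$ satisfy $0\le s^-\le k\le s^+$. The function $h_\gamma$ increases on $[0,s^-]$, decreases on $[s^-,s^+]$, and then increases to $h_\infty=\frac k2e^{kT(\infty)}$. Define
\[
c=h_\gamma(s^-),\qquad H(r,v)=rv-\frac k2r^2+c\,(r^2-krv+v^2)e^{-kT(r/v)}.
\]
Note that $c\ge h_\gamma(0)=\gamma$. The function $H$ is homogeneous of degree two and $C^1$ on the quadrant $r,v\ge0$, with
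\begin{gather}
H_r=v-kr+2c(r-kv)e^{-kT(r/v)},\qquad H_v=r+2cv\,e^{-kT(r/v)},\label{eq:Hder}\\
H(s,1)=\gamma+I(s)(c-h_\gamma(s)),\qquad H(1,0)=e^{-kT(\infty)}(c-h_\infty).\label{eq:Hval}
\end{gather}

\begin{lemm}\label{lem:H}
We have $(r-kv)H_v-vH_r=r^2-v^2$ and $kH_v\ge v$. Moreover, $\Phi_k(\gamma)<\infty$ if and only if $c<h_\infty$. In that case there is a unique $\bar s\ge s^+$ with $h_\gamma(\bar s)=c$, and $\Phi_k(\gamma)=\max_{s^-\le s\le\bar s}H(s,1)$.
\end{lemm}
\begin{proof}
The identity follows from \eqref{eq:Hder}. Since $(Ze^{kT})'=2se^{kT}\ge0$, we have $Ze^{kT}\ge1$. Hence $ks+e^{-kT(s)}$ is nondecreasing, and so it is at least $1$. Together with $2kc\ge1$, this gives $kH_v\ge v$.

If $c\ge h_\infty$, then $H(s,0)\ge0$. Since $H_v\ge r$, we get $\Phi_k(\gamma)\ge H(s,1)\ge s$ for all $s\ge s^-$. If $c<h_\infty$, the shape of $h_\gamma$ gives $\bar s$. It also shows that $\max_{[0,s]}h_\gamma$ equals $c$ for $s\in[s^-,\bar s]$ and equals $h_\gamma(s)$ otherwise. The supremum over $u$ in \eqref{eq:Phi} is then $H(s,1)\ge\gamma$ in the first case and $\gamma$ in the second.
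\end{proof}

When $\Phi_k(\gamma)<\infty$, define
\[
\Gamma^\gamma(r,v)=\begin{cases}H(r,v)&\text{if }s^-v\le r\le\bar sv,\\ \gamma v^2&\text{otherwise.}\end{cases}
\]
This function is continuous by \eqref{eq:Hval}, and hence locally Lipschitz. It satisfies
\begin{equation}\label{eq:sandwich}
\gamma v^2\le\Gamma^\gamma(r,v)\le\Phi_k(\gamma)v^2 .
\end{equation}

\begin{lemm}\label{lem:G}
Let $k\le\uk$, $\Phi_k(\gamma)<\infty$ and $a=e^{-kT(\infty)}/(2k)$. Almost everywhere along flows, $\Gamma=\Gamma^\gamma(r,v)$ satisfies
\begin{equation}\label{eq:Gdot}
\dot\Gamma\le\tfrac12(1+w^2)r^2-v^2-(\kappa-k)(\Gamma+av^2)+\mathcal E .
\end{equation}
\end{lemm}
\begin{proof}
By \eqref{eq:rv}, it suffices to check for each branch, on its own region, that $v\Gamma_v-\Gamma\ge av^2$ and
\[
\Psi(w):=v^2-\tfrac12(1+w^2)r^2-wv\Gamma_r+(wr-kv)\Gamma_v\le0\qquad\forall w\in[-1,1].
\]

\emph{The branch $H$.} Lemma \ref{lem:H} gives
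\[
\Psi(w)=-\tfrac12(1-w)^2r^2-(1-w)\,v\,(kH_v-v)\le0 .
\]
The factor $e^{-kT(r/v)}$ is nondecreasing in $v$, and $H(r,0)\le0$. Integrating $H_v$ therefore gives $H\le rv+cv^2e^{-kT(r/v)}$. Hence $vH_v-H\ge cv^2e^{-kT(r/v)}\ge av^2$.

\emph{The branch $\gamma v^2$.} Here $v\Gamma_v-\Gamma=\gamma v^2\ge av^2$, and
\[
\Psi(w)=(1-2k\gamma)v^2-\tfrac12(1+w^2)r^2+2\gamma wrv .
\]
If $r\ge2\gamma v$, the last term is at most $|w|r^2$, so $\Psi\le0$. If $r<2\gamma v$, then $\Psi$ is nondecreasing on $[-1,1]$. In that case $\Psi(1)=v^2P(r/v)\le0$, because $r/v\notin(s^-,s^+)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:theta}]
Monotonicity follows from $\Phi_k(\infty)=\infty$. For $\gamma=\gamma_0$ we have $s^-=0$ and $c=1/(2k)$. Thus $\gamma_1<\infty$ exactly when $k^2e^{kT(\infty)}>1$. The left side increases with $k$, and $T(\infty)=2\arccos(-k/2)/\sqrt{4-k^2}$. This gives \eqref{eq:theta1}.

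At $(k,\gamma)=(1,1)$ we have $P=-(s-1)^2$, so $h_\gamma$ is strictly increasing and $\Phi_1(1)=1$. For nearby $(k,\gamma)$ we still have $s^+<2$ and $c<h_\gamma(2)$, so the supremum in \eqref{eq:Phi} may be restricted to $s\le2$. Hence $\Phi$ is finite and jointly continuous near $(1,1)$. For fixed $N$ and $k<1$ close to $1$, the $N$th iterate of $\Phi_k$ at $1$ is therefore finite. Since $\Phi_k$ is nondecreasing and $\gamma_0\le1$, also $\gamma_N(k)<\infty$. Thus $\theta_N<1$.

Finally, take $(u,s)=(k,1)$ in \eqref{eq:Phi}. By \eqref{eq:hprime},
\begin{equation}\label{eq:incr}
\Phi_k(\gamma)-\gamma\ge I(1)\int_k^1\frac{1-s^2}{Z(s)I(s)}\,ds\ge\eta(1-k)^2
\end{equation}
with an absolute constant $\eta$. If $\gamma_N(k)<\infty$, then $\gamma_{N-1}<h_\infty$, and $h_\infty$ is bounded for $k\in(0,1]$. So $(N-1)(1-k)^2$ is bounded by an absolute constant, and $\theta_N\to1$.
\end{proof}

\subsection{Boundedness of solutions}
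\begin{prop}\label{prop:bdd}
There are $B,c_0,\delta_0>0$ such that, for $\delta\in[0,\delta_0]$, every solution with $\delta|z(0,0)|\le c_0$ satisfies
\begin{equation}\label{eq:UB}
\begin{aligned}
|z(t,j)|&\le B(1+|z(0,0)|)&&\text{for all }(t,j),\\
|z(t,j)|&\le B&&\text{whenever }t\ge B(1+|z(0,0)|).
\end{aligned}
\end{equation}
Under the hypothesis of Theorem \ref{thm:main}(b) or (c), the restriction on $z(0,0)$ can be dropped.
\end{prop}
\begin{proof}
In each case we construct a function $U(\xi)$ such that
\begin{equation}\label{eq:U}
\eta|z|^2\le U\le B(1+|z|^2),\qquad\dot U\le-\eta(r^2+v^2)+Bbr+\mathcal E .
\end{equation}
For small $\delta$, \eqref{eq:growth} then gives $\dot U\le-\eta|z|+B$. So $\omega=\sqrt{1+U}$ is comparable to $1+|z|$, and there is $R$ such that
\begin{equation}\label{eq:omega}
\dot\omega\le-\eta\quad\text{whenever }\omega\ge R .
\end{equation}
If $U$ also does not increase at jumps, \eqref{eq:UB} follows for all solutions. For $0<k\le\uk$, write $\ell_k(Y)=\max\{Y/k,\,Y/\ok\}$.

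\emph{Arbitrary gains.} Take $U=W$, where
\begin{equation}\label{eq:W}
W=\tfrac12|x|^2+\ell_{\uk}(\ip xy)+\uk^{-2}(r^2+v^2).
\end{equation}
The bounds on $W$ are clear. If $k'\in\{\uk,\ok\}$ is the active denominator in $\ell_{\uk}$, then $(1-\kappa/k')\ip xy\le0$. By \eqref{eq:xy} and \eqref{eq:en},
\[
\dot W\le-v^2/\uk-r^2/(2\ok)+br/\uk+\mathcal E,
\]
which gives \eqref{eq:U}. At jumps, $\omega^+\le\mu\omega$ for some constant $\mu\ge1$.

Suppose that $\omega\le\varrho$ at some hybrid time, where $\varrho\ge R$. Let $t_\varrho=\mu^N\varrho/\eta$, with $\eta$ from \eqref{eq:omega}, and suppose that $\delta(N+1)t_\varrho<1$. The next $(N+1)t_\varrho$ units of time contain at most $N$ jumps, so $\omega\le\mu^N\varrho$ throughout. Unless the solution ends, they also contain a flow interval of length $t_\varrho$, at whose end $\omega\le R$. Apply this once with $\varrho=\max\{\omega(0,0),R\}$, and then repeatedly with $\varrho=R$. This is permitted when $c_0$ and $\delta_0$ are small, and it proves \eqref{eq:UB}.

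\emph{Case (c).} There is $\mu\ge1$ such that a jump multiplies $1+r^2+v^2$ by at most $\mu$. Replace the last term of \eqref{eq:W} by $\uk^{-2}\mu^\tau(1+r^2+v^2)$. The timer contributes only a term $\mathcal E$ to the derivative, so \eqref{eq:U} still holds. The new function does not increase at jumps.

\emph{Case (b).} Choose $k\in(0,1]$ with $k<\uk$ and $\gamma_N(k)<\infty$. Put $\Gamma_m=\Gamma^{\gamma_m}$ for $m=0,\dots,N-1$. Extend $\gamma_m$ and $\Gamma_m$ to real indices by piecewise linear interpolation. By \eqref{eq:sandwich},
\begin{equation}\label{eq:sand2}
\gamma_\tau v^2\le\Gamma_\tau(r,v)\le\gamma_{\tau+1}v^2\qquad(0\le\tau\le N-1).
\end{equation}
Choose $\epsilon>0$ with $(1-\epsilon)\ok>k$ and $(1-\epsilon)(\uk-k)a\ge2\epsilon$. With $\hat\tau=\min\{\tau,N-1\}$, define
\[
Y=\ip xy+(1-\epsilon)\Gamma_{\hat\tau}(r,v),\qquad
U=\tfrac12|x|^2+\ell_k(Y)+\frac{\gamma_\tau-\gamma_{\hat\tau}}{k}(r^2+v^2).
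\]
The upper bound on $U$ is clear. For the lower bound,
\[
U\ge\tfrac12|x|^2+\ip xy/\ok+(1-\epsilon)v^2/(2k\ok),
\]
and this quadratic form is positive definite because $(1-\epsilon)\ok>k$.

Consider flows. Inequality \eqref{eq:Gdot} is preserved by convex combinations, and the timer contributes a term $\mathcal E$. So \eqref{eq:Gdot} holds for $\Gamma_{\hat\tau}$. Combining it with \eqref{eq:xy} and the choice of $\epsilon$ gives
\[
\dot Y\le-k\ip xy-(\kappa-k)Y-\tfrac\epsilon2(r^2+v^2)+br+\mathcal E .
\]
If $Y\ge0$, the first two terms sum to at most $-k\ip xy$. If $Y<0$, then $\ip xy\le Y<0$, and they sum to at most $-\ok\ip xy$. In both cases, after division by the active denominator of $\ell_k$, this cancels the term $\ip xy$ in the derivative of $|x|^2/2$. By \eqref{eq:en}, the derivative of the last term of $U$ is at most $\mathcal E$. This proves \eqref{eq:U}.

At a jump, $x$ and $y$ are unchanged and $r$ takes a new value $r^+$. By \eqref{eq:sand2},
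\[
\Gamma_{\tau-1}(r^+,v)\le\gamma_\tau v^2\le\Gamma_{\hat\tau}(r,v)+(\gamma_\tau-\gamma_{\hat\tau})v^2 .
\]
The function $\ell_k$ is increasing and $1/k$-Lipschitz, and the last term of $U$ vanishes after the jump. Hence $U^+\le U$.
\end{proof}

\subsection{The $\Omega$-limit set and the stability estimate}
\begin{lemm}\label{lem:Omega}
For every compact $\mathcal K\supset\mathcal K_0$, we have $\Omega_0(\mathcal K)=S$. This set is compact and globally asymptotically stable for $\Hz$.
\end{lemm}
\begin{proof}
A solution can rest at a point of $\mathcal K_0$ for as long as desired, so $S\subset\Omega_0(\mathcal K)$. By Proposition \ref{prop:bdd} with $\delta=0$, the set $R_0(\mathcal K)$ is bounded. Hence $\Omega_0(\mathcal K)$ is compact.

Let $\xi_i(t_i,j_i)\to\xi\in\Omega_0(\mathcal K)$. Since $j_i\le N$, we have $t_i\to\infty$. Shift time so that $t_i$ becomes $0$. Along a subsequence, the list of modes is fixed, the timer values converge, the jump times converge in $[-\infty,0]$, and the $z$-components converge locally uniformly. Each $F_\sigma$ is locally bounded with closed graph and convex values. The limit is therefore a bounded trajectory of $\Hz$ on $(-\infty,0]$ that ends at $\xi$ and has a single mode $\sigma$ on some half-line $(-\infty,t_0]$.

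For this mode alone, move the origin to $x_\sigma^*$, so that $b=0$. Then $\dot W\le-\eta(r^2+v^2)$, and so $r^2+v^2$ is integrable on $(-\infty,t_0]$. It is also nonincreasing by \eqref{eq:en}, so it vanishes there. Thus the trajectory passes through $\mathcal K_0$, and $\xi\in S$. The last claim follows from (F1), applied to arbitrarily large compact neighborhoods of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to prove \eqref{eq:KL}. Choose $\Delta\ge1$ such that $|z|\le B$ implies $|\xi|_S\le\Delta$, with $B$ from \eqref{eq:UB}. For small $\delta$, solutions with $|\xi(0,0)|_S\le\Delta$ stay in a fixed compact set. Given $\rho>0$, outer semicontinuity and local boundedness give
\[
F_\sigma(z+\delta\Ball)\subset F_\sigma((z+\rho\Ball)\cap C)+\tfrac\rho2\Ball
\]
on that set for all small $\delta$. So Lemma \ref{lem:Omega} and (F2) apply. They provide $\beta_0\in\mathcal{KL}$ such that, for each $\varepsilon$ and all small $\delta$, these solutions satisfy \eqref{eq:KL} with $\beta_0$.

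Now take a solution that satisfies \eqref{eq:UB} and has $s=|\xi(0,0)|_S>\Delta$. By \eqref{eq:UB} and $j\le N+\delta t$, there is a constant $B'$ such that $|\xi|_S\le B's$ always, and such that the solution ends or reaches $\{|\xi|_S\le\Delta\}$ with $t+j\le B's$. From that moment the previous estimate applies. Hence all solutions covered by Proposition \ref{prop:bdd} satisfy \eqref{eq:KL} with the $\mathcal{KL}$ function
\[
\beta(s,t)=\beta_0\big(s,(t-B's)_+\big)+B's\,e^{B's-t}.
\]
This proves (a), (b) and (c).
\end{proof}

\section{The proof of Theorem \ref{thm:sharp}}\label{sec:pf2}
Choose $\Lambda'<\Lambda$ for which the strict inequality in (i) or (ii) still holds, and put $\chi=\Lambda/\Lambda'>1$. We use the coordinates of Section \ref{sec:red} with $\Lambda'$ in place of $\Lambda$. It suffices to construct smooth convex coercive functions $f$ for which $\frac\chi2x^TEx-f(x)$ is convex. Indeed, let $J^\dagger=(J^TJ)^{-1}J^T$. Since $\Lambda(J^\dagger)^TEJ^\dagger$ is $L$ times the orthogonal projection onto $\mathcal F_0$, the function
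\[
\phi(q)=\Lambda'f(J^\dagger q)+\tfrac L{2n}(\one^Tq-d)^2
\]
satisfies Assumption \ref{as}. It corresponds to $f$ up to an additive constant. For $n=2$ we use instead the separable function
\[
\phi(q)=\tfrac{\Lambda'}2\big[f(\nu(q_1-d/2))+f(-\nu(q_2-d/2))\big],\qquad\nu=\sqrt{2/\lambda_1},
\]
which has the same properties. The next three subsections treat case (i), where $\uk<\theta_N$.

\subsection{A scalar burst with positive gain}
Fix $k\in(\uk,\theta_N)$, and let $m\le N$ be the first index with $\gamma_m(k)=\infty$. For $i<m$, let $H_i$ and $s_i^-$ be the objects associated with $\gamma=\gamma_i$. Lemma \ref{lem:H} and \eqref{eq:Hval} give $H_{m-1}(1,0)\ge0$ and $H_i(s_i^-,1)=\gamma_i$, and we know that $s_0^-=0$. For $i<m-1$, Lemma \ref{lem:H} and \eqref{eq:incr} give $s_i^*>s_i^-$ with $H_i(s_i^*,1)=\gamma_{i+1}$.

Start from $(r,v)=(1,0)$ and run stages $i=m-1,\dots,0$. In stage $i$, follow
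\[
\dot r=-v,\qquad\dot v=r-\uk v
\]
until $s=r/v$ reaches $s_i^-$. This takes finite time, since $\dot s=-(s^2-\uk s+1)\le-3/4$. If $i\ge1$, then reset $r$ to $s_{i-1}^*v$. Stage $0$ reaches $r=0$ at a time $t_*$. After $t_*$, let $r=0$ and $\dot v=-\uk v$.

During stage $i$, Lemma \ref{lem:H} gives $\dot H_i=r^2-v^2+(k-\uk)v\,\partial_vH_i\ge r^2-v^2$. At a reset, the old value of $H_i$ and the new value of $H_{i-1}$ both equal $\gamma_iv^2$. Therefore $v(t_*)^2/(2k)\ge\int_0^{t_*}(r^2-v^2)\,dt$. Since $\int_{t_*}^\infty v^2dt=v(t_*)^2/(2\uk)$ and $v(t_*)>0$, we obtain
\begin{equation}\label{eq:gain}
\int_0^\infty(v^2-r^2)\,dt>0 .
\end{equation}

\subsection{Construction of the objectives}
Let $b_i$ be the constant value of $r(t)+\int_0^tv$ during stage $i$. For small $\alpha>0$, define the \emph{burst modes}
\[
f_i^0(x)=\tfrac12\ip{a_i}x_+^2,\qquad a_i=-e_1+\alpha b_ie_2 .
\]
The \emph{nominal path} solves $\ddot x+\uk\dot x+\nabla f_i^0(x)=0$ from $(e_2,0)$. It uses the switching times of the scalar burst and keeps mode $0$ forever. Writing $x=\alpha X_1e_1+(1+\alpha^2X_2)e_2$, we get
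\[
\ddot X_1+\uk\dot X_1=\rho,\qquad\ddot X_2+\uk\dot X_2=-b_i\rho,\qquad\rho=(b_i-X_1+\alpha^2b_iX_2)_+ .
\]
At $\alpha=0$, the solution has $(\rho,\dot X_1)=(r,v)$. By continuous dependence, for small $\alpha$ both $\ip{a_0}x$ and its derivative are negative at time $t_*+1$. From then on the force vanishes and $\ip{a_0}x$ decreases. So $x(t)$ has a limit $x_\infty$, and $x(t)=e_2+O(\alpha)$ uniformly in $t$.

Integrating the identity $\frac d{dt}(\frac{\uk}2|x|^2+\ip x{\dot x})=|\dot x|^2-\alpha^2\rho^2$ gives
\[
\tfrac{\uk}2(|x_\infty|^2-1)=\alpha^2\Big(\int_0^\infty(v^2-r^2)\,dt+o(1)\Big)\qquad(\alpha\to0).
\]
Let $A$ be the identity matrix plus $(e_1-e_2)(e_1-e_2)^T$. We have $Ee_1=e_1$ and $e_2^TAe_1=-1$. By \eqref{eq:gain}, we can fix $\alpha$ so small that $|x_\infty|>1$, that $a_ia_i^T\prec\chi E$ and $a_i^TEa_j>0$ for all $i,j$, and that the nominal path stays in the open cone
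\[
\mathcal O=\{x:x^TAEa_i>0\text{ for all }i\}.
\]

Next we turn $x_\infty$ back to the direction $e_2$. Let $\vartheta$ be the angle between these vectors, and choose an integer $l$ with $\varrho:=|x_\infty|\cos^l(\vartheta/l)>1$. Divide the arc from $x_\infty/|x_\infty|$ to $e_2$ into $l$ equal parts, with successive endpoints $u_1,\dots,u_l=e_2$. Projecting $x_\infty$ successively onto the lines $\R u_j$ gives $\varrho e_2$. The \emph{return modes} are
\[
\tfrac\mu2|x-\ip x{u_j}u_j|^2,\qquad j=1,\dots,l,\qquad\mu=\lambda_{n-1}/\lambda_1 .
\]

Finally, add $\varsigma\sqrt{1+x^TAx}$ to each of the $m+l$ modes. For small $\varsigma>0$, the resulting functions satisfy the required curvature bound. They are coercive and have the unique minimizer $0$. The added term has a bounded gradient.

\subsection{An unbounded solution}
Let $\Theta=N/\delta$. A \emph{cycle} starts with $\tau=N$ and switches through the burst modes at the nominal times. It then holds mode $0$, and each return mode in turn, for time $\Theta$. The burst uses $m\le N$ jumps and each hold refills the timer, so cycles can be repeated in $\Hd$. Solutions of $\dot z\in F_\sigma(z)$ exist for this schedule, because $F_\sigma$ has closed graph, compact convex values and linear growth.

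We need two estimates for a hold. If a component of the motion is subject only to the damping and the bounded added force from time $t_1$ on, then for that component
\begin{equation}\label{eq:coast}
|y(t)|\le|y(t_1)|e^{-\uk(t-t_1)}+B,\qquad|x(t)-x(t_1)|\le|y(t_1)|/\uk+B\Theta .
\end{equation}
In return mode $j$, this applies along $u_j$. For the orthogonal component, $\mu|x|^2+|y|^2+\epsilon\ip xy$ with small $\epsilon$ is a strict Lyapunov function, uniformly in $\kappa\in[\uk,\ok]$. Hence
\begin{equation}\label{eq:perp}
|z_\perp(t)|\le B\big(|z_\perp(t_1)|e^{-\eta(t-t_1)}+1\big).
\end{equation}

\begin{lemm}\label{lem:cycle}
Consider a sequence of cycles and scales $R$ with $\delta\to0$, $R\delta\to\infty$ and $z(0)/R\to(e_2,0)$. Then $z/R$ converges at the end of each hold, and its limit at the end of the cycle is $(\varrho e_2,0)$.
\end{lemm}
\begin{proof}
Along a subsequence of any given subsequence, $z/R$ converges locally uniformly to some $(\hat x,\hat y)$, and the damping converges weak-$*$ to some $\hat\kappa(t)\in[\uk,\ok]$. The limit satisfies $\dot{\hat x}=\hat y$ and $\dot{\hat y}=-\hat\kappa\hat y-\nabla f_i^0(\hat x)$. Since $\ip{a_{m-1}}{e_2}>0$, the vector $\hat y(t)$ is a nontrivial nonnegative combination of the $-a_i$ for each $t>0$.

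If $t>0$ and $\hat x(t)\in\mathcal O$, it follows that $a_i^TE\hat y<0$ for all $i$ and $\hat x^TAE\hat y<0$. The true gradient $g$ is a nonnegative multiple of $a_i$ plus a positive multiple of $Ax$. So $g^TEy<0$ at time $t$ for all late members of the sequence, and their damping at that time is $\uk$. Thus $\hat\kappa=\uk$ almost everywhere until $\hat x$ first leaves $\mathcal O$. Up to that time $\hat x$ is the nominal path, which never leaves $\mathcal O$. Hence $\hat x$ is the nominal path for all $t$.

Take $t_1$ large, so that the nominal state at $t_1$ is close to $(x_\infty,0)$. Recall that $\ip{a_0}{x_\infty}<0$ and $\Theta/R\to0$. By \eqref{eq:coast}, late members of the sequence cannot leave the half-space $\ip{a_0}x<0$ between $t_1$ and the end of the hold of mode $0$. Letting $t_1\to\infty$ in \eqref{eq:coast} shows that $z/R\to(x_\infty,0)$ at the end of this hold. By \eqref{eq:coast} and \eqref{eq:perp}, return mode $j$ then acts in the limit as the projection onto $\R u_j$.
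\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Case (i).} By Lemma \ref{lem:cycle}, there are $\zeta,\delta_1,R_1>0$ with the following property. If
\begin{equation}\label{eq:start}
\delta\le\delta_1,\qquad R\ge R_1/\delta,\qquad|z(0)/R-(e_2,0)|\le\zeta,
\end{equation}
then the last hold starts with $|z|\le BR$ and ends with $R':=\ip x{e_2}\ge\frac{1+\varrho}2R$. By \eqref{eq:coast} and \eqref{eq:perp}, the final state satisfies
\[
|z-(R'e_2,0)|\le B(Re^{-\eta\Theta}+1).
\]
After decreasing $\delta_1$, the right side is at most $\zeta R'$. Then \eqref{eq:start} holds at the start of the next cycle with $R'$ in place of $R$. Repeating cycles from $z(0)=(R_1e_2/\delta,0)$ gives an unbounded solution.

\emph{Case (ii).} Here $x$ is scalar and $k:=\ok<\theta_1$. Take $f_\pm(x)=\frac12(\pm x)_+^2+\varsigma\sqrt{1+x^2}$ with $0<\varsigma\le\chi-1$, and hold the two modes alternately for time $\Theta$. As in Lemma \ref{lem:cycle}, consider a rescaled limit that starts from $(1,0)$ in mode $+$. While $\hat x>0$, the pair $(r,v)=(\hat x,-\hat y)$ obeys $\dot r=-v$ and $\dot v=r-\hat\kappa v$, with $\hat\kappa\le k$.

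The ratio $s=r/v$ satisfies $\dot s\le-Z(s)$, so $r$ reaches $0$ by time $T(\infty)$. The function $(r^2-krv+v^2)e^{-kT(r/v)}$ has derivative $2(k-\hat\kappa)v^2e^{-kT(r/v)}\ge0$. The crossing speed is therefore at least $e^{-kT(\infty)/2}$. The limit then coasts a distance of at least $\varrho:=e^{-kT(\infty)/2}/k$, and $\varrho>1$ because $k<\theta_1$.

Using \eqref{eq:coast} as before, we obtain $\zeta,\delta_1,R_1$ such that \eqref{eq:start}, with $(1,0)$ in place of $(e_2,0)$, has two consequences. First, $x<0$ from time $T(\infty)+1$ to the end of the hold. Second, the hold ends with $R':=-x\ge\frac{1+\varrho}2R$. By \eqref{eq:coast}, the final speed is at most $B(Re^{-\uk\Theta}+1)$, which is at most $\zeta R'$ after decreasing $\delta_1$. The symmetric statement holds for mode $-$. Iterating from $(R_1/\delta,0)$ gives an unbounded solution.
\end{proof}

\section{Conclusions}
For smooth convex objectives, the practical stability of the $\Omega$-limit set of switched HiHBM holds on a ball of radius of order $1/\delta$ for any gains. It holds globally when $\uK>\theta_{N_0}\sqrt{L\lambda_1}$. On every connected graph with at least three nodes, neither the order nor the constant can be improved. For separable objectives, the two-node example shows that the order $1/\delta$ and the constant $\theta_1$ remain optimal. We have not determined whether separability permits a smaller constant when $N_0\ge2$ or $\oK>\uK$, nor what happens exactly at the threshold.

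\end{document}
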